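# A Direct Approach to the Asymptotics of Functional Linear Partial Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Kong and Mizera (2017) introduced the alternative partial quantile regression (APQR) estimator for the functional linear model and derived its consistency and asymptotic normality from empirical process theory. Convexity methods shorten such proofs, but they still pass through uniform convergence of the objective function. In this article we remove that step. An inequality obtained by adding two tangent-plane bounds locates the estimator from the score at finitely many points. Applied at a large scale it gives root-$n$ consistency, and applied at a small scale it gives asymptotic normality. The only probabilistic inputs are dominated convergence, Chebyshev's inequality and the central limit theorem. The covariates need only have second moments, the loss need not be differentiable, and the information matrix may be singular.

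*Keywords:* Partial quantile regression; Convex loss; Subgradient; Consistency; Asymptotic normality.

## 1 Introduction

Partial quantile regression (PQR) reduces the dimension of a covariate by finding directions that predict a conditional quantile of the response (Dodge and Whittaker, 2009). Yu et al. (2016) developed it for the functional linear model

$$Q_\tau(y\mid x,z(t))=\alpha+x^T\beta+\int_0^1 z(t)\gamma(t)\,dt, \tag{1}$$

where $\tau\in(0,1)$, $x$ is a vector of scalar covariates and $z(t)$ is a functional covariate. The APQR formulation of Yu et al. (2017) smooths the quantile loss of Koenker and Bassett (1978) and estimates all the directions together. Their main result consists of Theorem 4.5 (consistency) and Theorem 4.6 (asymptotic normality). Its proof uses VC and Donsker classes, differentiability in quadratic mean, and a general theorem on maximum likelihood from van der Vaart (2000).

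The simplest earlier route we know is the convexity method of Haberman (1989), Pollard (1991), Niemiro (1992) and Hjort and Pollard (2011). In the last of these it has three steps:

1. Expand the objective at each fixed local parameter.
2. Make the expansion uniform on compact sets by the convexity lemma.
3. Convert the uniform approximation into closeness of minimizers.

The convexity lemma needs a proof of its own, either a direct one (Pollard, 1991) or one based on Theorem 10.8 of Rockafellar (1970) and diagonal subsequences (Andersen and Gill, 1982). It remains in use in recent work such as Brunel (2025) and Chiang et al. (2026). Arguments based on monotone scores also pass through a uniform expansion (Jurečková, 1977; Brown, 1985; Ritov, 1987). The deterministic inequalities of Kuchibhotla (2018) for smooth losses require control of a Hessian throughout a ball.

We keep the first step, applied to the score, and replace the other two by one inequality, Lemma 3.1, and a rounding. Several ingredients are borrowed. The inequality is a multivariate analogue of trapping the root of a monotone function between two points (Huber, 1964; van der Vaart, 2000, Lemma 5.10). Bounding a convex function by finitely many tangent planes is the idea of the cutting-plane method (Kelley, 1960). The rounding is Le Cam's discretization device (see van der Vaart, 2000, Section 5.7), and the pointwise mean and variance calculation is standard in the convexity method. Our contribution is the way these are combined: the limit theorems themselves can also be obtained by the earlier methods. None of the results cited above is used in the proofs.

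Section 2 specifies the model, and Section 3 proves the inequality. Section 4 treats the score, information and identifiability and states the theorems. Section 5 discusses their scope. The theorems are proved in the Appendix.

## 2 Partial Functional Linear Quantile Regression

Let $z\in\mathbb R^d$ hold the values of $z(t)$ on a grid, and let the columns of $C\in\mathbb R^{d\times K}$ hold the values of $K$ basis functions. Both $d$ and $K$ are fixed. The APQR predictor is

$$\alpha+x^T\beta+z^TC1_K=w^T\theta,\qquad w=\begin{pmatrix}1\\ x\\ 1_K\otimes z\end{pmatrix},\quad \theta=\begin{pmatrix}\alpha\\ \beta\\ \operatorname{vec}C\end{pmatrix}.$$

Yu et al. (2017) omit $\alpha$ and $\beta$ from their theorems, which amounts to deleting the first two blocks. Our proofs apply in either case. The objective is

$$l(\theta)=-\sum_{i=1}^n\rho(y_i-w_i^T\theta), \tag{2}$$

where $\rho$ is a fixed convex uniform approximation to $\rho_\tau(u)=u(\tau-1\{u<0\})$.

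We assume only that $\rho$ is convex, is $L$-Lipschitz, and tends to $\infty$ at $\pm\infty$. Every convex function at bounded distance from $\rho_\tau$ qualifies, because its slopes lie in $[\tau-1,\tau]$. This includes $\rho_\tau$ itself. The right derivative $\psi$ of $\rho$ is nondecreasing, and

$$|\psi|\le L,\qquad \rho(t)-\rho(s)\ge\psi(s)(t-s)\quad\text{for all }s,t. \tag{3}$$

Since $\rho$ grows at least linearly, $e^{-\rho}$ is integrable. The sampling model is the one specified in Section 8.1 of Yu et al. (2017): the pairs $(y_i,w_i)$ are iid copies of $(y,w)$, where

$$y=w^T\theta_0+\varepsilon,\qquad \varepsilon\text{ is independent of }w\text{ and has density }f\propto e^{-\rho}. \tag{4}$$

In place of bounded covariates we assume $E\|w\|^2<\infty$, and we exclude the trivial case $w=0$ almost surely. Other error distributions are treated in Proposition 4.5.

The parameter space $\Theta$ is any set containing $\theta_0$. The estimator $\hat\theta_n$ is any $\Theta$-valued random vector that maximizes (2) over $\Theta$ with probability tending to one. By concavity, this covers interior local maximizers and roots of the score.

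## 3 Localization by Tangent Planes

If the slopes of a convex function resemble those of $\frac12\|u-a\|^2$ at $a$ and at one point on each coordinate half-axis through $a$, then every point at least as good as $a$ is close to $a$. To state this precisely, let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$ and put

$$V_\delta=\{0,\pm\delta e_1,\dots,\pm\delta e_r\},\qquad\delta>0.$$

**Lemma 3.1** (Localization). *Let $F:\mathbb R^r\to\mathbb R$ and $g:\mathbb R^r\to\mathbb R^r$ satisfy $F(u')-F(u)\ge g(u)^T(u'-u)$ for all $u,u'$. Suppose that*

$$\|g(a+v)-v\|_1\le\delta/2\qquad\text{for every }v\in V_\delta.$$

*Then $F(u)\le F(a)$ implies $\|u-a\|_\infty\le4\delta$.*

*Proof.* Put $h=u-a$ and choose a nonzero $v\in V_\delta$ with $v^Th=\delta\|h\|_\infty$. Adding the tangent-plane bounds from $a$ to $a+v$ and from $a+v$ to $u$ gives

$$\begin{aligned}
F(u)-F(a)&\ge g(a)^Tv+g(a+v)^T(h-v)\\
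&\ge-\frac{\delta^2}{2}+v^T(h-v)-\frac\delta2\bigl(\|h\|_\infty+\delta\bigr)
=\frac\delta2\bigl(\|h\|_\infty-4\delta\bigr).\qquad\square
\end{aligned}$$

## 4 Asymptotic Properties

**Score and Information** The score of one observation at $\theta_0$ is $\psi(\varepsilon)w$, so its Fisher information is

$$I=\kappa\,E(ww^T),\qquad\kappa=E\psi(\varepsilon)^2>0.$$

This is how we read the matrix $I_N(C_0)$ in Theorem 4.6 of Yu et al. (2017). Their Proposition 4.2 displays a sample outer product, but the limit in their Lemma 8.3 involves the expected information per observation.

**Lemma 4.1.** *The function $m(t)=E\psi(\varepsilon-t)$ satisfies $m(0)=0$, $m'(0)=-\kappa$ and $|m(t)|\le c|t|$ for some constant $c$.*

*Proof.* The density $f$ is locally Lipschitz, vanishes at $\pm\infty$, and has $f'=-\psi f$ almost everywhere. Hence $m(0)=-\int f'=0$, and as $t\to0$,

$$\frac{m(t)}t=\int\psi(s)\,\frac{f(s+t)-f(s)}t\,ds\longrightarrow-\int\psi^2f=-\kappa.$$

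Dominated convergence applies because $\log f$ is $L$-Lipschitz, so the integrand is bounded in absolute value by $L^2e^Lf(s)$ for $0<|t|\le1$. This bound and $|m|\le L$ give the last assertion. $\square$

We next standardize the covariates. Choose an orthogonal basis $\xi=(\xi^{(1)},\dots,\xi^{(r)})^T$ for the span in $L^2$ of the coordinates of $w$, scaled so that $\kappa E(\xi\xi^T)=\mathrm{Id}_r$. Then, for a matrix $A$ of full row rank $r$,

$$w=A^T\xi\ \text{ almost surely},\qquad I=A^TA.$$

In terms of the local parameter $u=\sqrt n\,A(\theta-\theta_0)$ we have $-l(\theta)=F_n(u)$. We define $F_n$ and its slope $g_n$ on all of $\mathbb R^r$ by

$$F_n(u)=\sum_{i=1}^n\rho\Bigl(\varepsilon_i-\frac{\xi_i^Tu}{\sqrt n}\Bigr),\qquad
g_n(u)=-\frac1{\sqrt n}\sum_{i=1}^n\xi_i\,\psi\Bigl(\varepsilon_i-\frac{\xi_i^Tu}{\sqrt n}\Bigr).$$

By (3), this pair satisfies the tangent-plane hypothesis of Lemma 3.1. By the central limit theorem and $m(0)=0$,

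$$U_n:=-g_n(0)\ \xrightarrow{d}\ N(0,\mathrm{Id}_r). \tag{5}$$

**Proposition 4.2.** *For each fixed $u\in\mathbb R^r$, we have $g_n(u)=u-U_n+o_P(1)$.*

*Proof.* By Lemma 4.1 and dominated convergence, the mean of $g_n(u)+U_n$ is

$$-\sqrt n\,E\bigl[\xi\,m(\xi^Tu/\sqrt n)\bigr]\longrightarrow\kappa E(\xi\xi^T)u=u.$$

By independence, the sum of the variances of its coordinates is at most

$$E\Bigl[\|\xi\|^2\bigl\{\psi(\varepsilon)-\psi(\varepsilon-\xi^Tu/\sqrt n)\bigr\}^2\Bigr].$$

This tends to zero by dominated convergence, since the bounded monotone function $\psi$ is almost surely continuous at $\varepsilon$. Chebyshev's inequality finishes the proof. $\square$

**Identifiability** Let $\mathcal O$ be the finite set of parameters obtained from $\theta_0$ by permuting the columns of $C_0$. Two parameters give the same distribution in (4) exactly when their predictors agree almost surely. Thus $\theta_0$ is identifiable up to permutation in $\Theta$ exactly when

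$$\theta\in\Theta\ \text{ and }\ A(\theta-\theta_0)=0\quad\Longrightarrow\quad\theta\in\mathcal O. \tag{6}$$

Identifiability in any larger parameter space implies (6).

**Asymptotics** The next two theorems contain Theorems 4.5 and 4.6 of Yu et al. (2017), respectively.

**Theorem 4.3** (Consistency). *In model (4), $A(\hat\theta_n-\theta_0)=O_P(n^{-1/2})$. If $\Theta$ is compact and $\theta_0$ is identifiable up to permutation, then $\operatorname{dist}(\hat\theta_n,\mathcal O)\to0$ in probability. In particular, $\hat C_n$ converges to $C_0$ modulo permutation.*

This is Lemma 3.1 with $a=0$ and $\delta$ large.

**Theorem 4.4** (Asymptotic normality). *In model (4), if $\theta_0$ is an interior point of $\Theta$, then*

$$\sqrt n\,A(\hat\theta_n-\theta_0)=U_n+o_P(1)\ \xrightarrow{d}\ N(0,\mathrm{Id}_r).$$

*If in addition $I$ is nonsingular, then $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,I^{-1})$.*

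This is Lemma 3.1 with $a$ a rounded value of $U_n$ and $\delta$ small. Consistency is neither assumed nor used.

For completeness we also give the classical forms of both results when (2) is not a true log-likelihood.

**Proposition 4.5** (Other error distributions). *Let $(y_i,w_i)$ be iid with any law such that $E\|w\|^2<\infty$, and put $\varepsilon=y-w^T\theta_0$.*

1. *If $\Theta$ is compact and $M(\theta)=E\{\rho(y-w^T\theta)-\rho(\varepsilon)\}$ is positive on $\Theta\setminus\mathcal O$, then $\operatorname{dist}(\hat\theta_n,\mathcal O)\to0$ in probability.*
2. *Suppose that $\theta_0$ is interior to $\Theta$ and $\psi$ is almost surely continuous at $\varepsilon$. Suppose also that $h\mapsto E\{w\psi(\varepsilon-w^Th)\}$ vanishes at $0$ and has derivative $-J$ there, with $J$ symmetric and positive definite. Then*
$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,J^{-1}\Omega J^{-1}),\qquad\Omega=E\{\psi(\varepsilon)^2ww^T\}.$$

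## 5 Discussions

Both theorems follow from one deterministic inequality and one pointwise expansion. Two points about their scope deserve attention.

First, the objective depends on $C$ only through $C1_K$. With $\alpha$ and $\beta$ omitted and $\Sigma=E(zz^T)$, the information is $I=\kappa(1_K1_K^T)\otimes\Sigma$, which has rank at most $d$. For $K\ge2$, therefore, the nonsingularity hypothesis in Theorem 4.6 of Yu et al. (2017) cannot hold, and (6) fails at every interior point. The first assertions of Theorems 4.3 and 4.4 remain informative for every $K$. If $\Sigma$ is nonsingular and $C_0$ is interior, the choice $\xi=(\kappa\Sigma)^{-1/2}z$ gives

$$\sqrt n\,(\hat C_n-C_0)1_K\ \xrightarrow{d}\ N\bigl(0,(\kappa\Sigma)^{-1}\bigr).$$

Second, at a fixed level of smoothing the quantile restriction (1) alone does not imply consistency. Some condition such as (4), or those of Proposition 4.5, is needed. To see this, take the generalized Huber loss (Chen, 2007), for which $\psi(u)$ is $u/\nu$ clipped to $[\tau-1,\tau]$. Let $\tau\ne1/2$, $0<\nu\le\min(\tau,1-\tau)$, $w=1$ and $\Theta=[\theta_0-1,\theta_0+1]$, and let $\varepsilon$ be uniform on $[-\tau,1-\tau]$. The $\tau$-quantile of $\varepsilon$ is zero, but $E\psi(\varepsilon)=\nu(1-2\tau)/2\ne0$. For small $\eta>0$, the law of large numbers shows that $l'$ has the same nonzero sign at both points $\theta_0\pm\eta$ with probability tending to one. On that event no maximizer lies between them.

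## 6 Appendix

Write $\hat u_n=\sqrt n\,A(\hat\theta_n-\theta_0)$. Call a fixed point $a\in\mathbb R^r$ *feasible* if $a\in\sqrt n\,A(\Theta-\theta_0)$ for all large $n$.

**Lemma 6.1.** *For every feasible $a$ and every $\delta>0$,*

$$P\bigl(\|U_n-a\|_1\le\delta/4\ \text{ and }\ \|\hat u_n-a\|_\infty>4\delta\bigr)\longrightarrow0.$$

*Proof.* Use feasibility, and apply Proposition 4.2 at the $2r+1$ points of $a+V_\delta$. With probability tending to one,

$$F_n(\hat u_n)\le F_n(a)\qquad\text{and}\qquad\max_{v\in V_\delta}\|g_n(a+v)-v\|_1\le\|U_n-a\|_1+\delta/4.$$

When both hold, Lemma 3.1 rules out the event in question. $\square$

### 6.1 Proof of Theorem 4.3

*Proof.* The point $a=0$ is feasible, so Lemma 6.1 gives, for every $\delta>0$,

$$P(\|\hat u_n\|_\infty>4\delta)\le P(\|U_n\|_1>\delta/4)+o(1).$$

Since $U_n=O_P(1)$ by (5), it follows that $\hat u_n=O_P(1)$.

For the second assertion, fix $\eta>0$. By (6), the continuous function $\|A(\theta-\theta_0)\|$ has no zero on the compact set

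$$T_\eta=\{\theta\in\Theta:\operatorname{dist}(\theta,\mathcal O)\ge\eta\},$$

so it is bounded away from zero there. The first assertion now gives $P(\hat\theta_n\in T_\eta)\to0$. $\square$

### 6.2 Proof of Theorem 4.4

*Proof.* Because $\theta_0$ is interior and $A$ has full row rank, every $a\in\mathbb R^r$ is feasible. Fix $\delta,R>0$, and choose finitely many points $a_j$ such that each point of $\{u:\|u\|_1\le R\}$ is within $\ell_1$-distance $\delta/4$ of one of them.

If $\|U_n\|_1\le R$ and $\|\hat u_n-U_n\|_\infty>5\delta$, then the event in Lemma 6.1 occurs for some $a_j$. Hence

$$P(\|\hat u_n-U_n\|_\infty>5\delta)\le P(\|U_n\|_1>R)+o(1).$$

Letting $n\to\infty$ and then $R\to\infty$ gives $\hat u_n=U_n+o_P(1)$, and (5) gives the limit law. If $I=A^TA$ is nonsingular, then $A$ is square and invertible, and $A^{-1}\hat u_n$ has limiting covariance $A^{-1}(A^{-1})^T=I^{-1}$. $\square$

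### 6.3 Proof of Proposition 4.5

*Proof.* Part 1 is the classical compactness argument of Wald (1949). Put $M_n(\theta)=\{l(\theta_0)-l(\theta)\}/n$ and fix $\Lambda>L\,E\|w\|$. The function $M$ is continuous, so $M\ge3b$ on $T_\eta$ for some $b>0$. Choose a finite $(b/\Lambda)$-net in $T_\eta$. By the law of large numbers, with probability tending to one, $M_n$ is $\Lambda$-Lipschitz and is at least $2b$ on the net. It is then at least $b$ on $T_\eta$. A maximizer of $l$ has $M_n\le0$, so it lies outside $T_\eta$.

For part 2, take $A=J^{1/2}$ and $\xi=J^{-1/2}w$. The hypotheses give $EU_n=0$ and $Eg_n(u)\to u$ directly. The variance calculation in Proposition 4.2 is unchanged, so that proposition still holds. The central limit theorem gives (5) with covariance $J^{-1/2}\Omega J^{-1/2}$. Lemma 6.1 and Section 6.2 use no other property of the distribution to show that $\hat u_n=U_n+o_P(1)$. Multiplying by $J^{-1/2}$ completes the proof. $\square$
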